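# When Does Spatial Pricing Balance a Congested Ride-sourcing Network? A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zone prices that balance ride-sourcing supply and demand when drivers relocate by logit choice, traffic is in Wardrop equilibrium, and drivers trade time against money at different rates. We find an explicit index $\Delta$ of driver heterogeneity and compare it with the riders' price sensitivity $\eta$. If $\eta\ge\Delta$, then on every network the balancing prices are unique, and approximate balance can be reached in polynomial time. If $\eta>\Delta$, a local surge rule finds these prices from any start, at an exponential rate that does not depend on the network. If $\eta<\Delta$, all of these conclusions fail. After rescaling, excess demand can then approximate any continuous map, every gradual rule that follows the sign of excess demand can be trapped away from balance, and approximate balancing is PPAD-hard.

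## 1. Introduction

Transportation network companies (TNCs) manage their markets by a simple feedback. They raise the price in a zone where requests outnumber drivers, and lower it where drivers are idle. This practice presumes that balancing prices are well defined and that the feedback finds them. Neither is obvious on a road network. A price in one zone moves drivers, these drivers change travel times, and travel times move drivers elsewhere.

Afifah and Guo (2020) modeled these interactions. When matching time is negligible, they showed that the balancing prices are unique and are the multipliers of a convex program. Their reformulation converts time into money at a single rate shared by all drivers. No such conversion exists for a fleet with several values of time. The question is whether only the method fails, or whether surge pricing itself can fail.

In this paper we answer that question exactly. Let each driver have a time coefficient $\alpha$ and a price coefficient $\beta$, with $(\alpha,\beta)$ in a finite set $\mathcal T$. Let rider demand have price semi-elasticity at least $\eta$ in absolute value. The answer depends only on whether $\eta$ reaches

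$$\Delta=\Delta(\mathcal T)=\min_{\lambda>0}\ \max_{(\alpha,\beta)\in\mathcal T}\ \frac{(\beta-\lambda\alpha)^2}{4\lambda\alpha}.\tag{1}$$

We make three contributions. First, we prove a law of supply valid on every congested network: drivers can move against prices, but at a relative rate of at most $\Delta$. Second, for $\eta\ge\Delta$ we obtain uniqueness and a polynomial-time algorithm, and for $\eta>\Delta$ a globally convergent surge rule that needs no knowledge of the network. Third, we show that the threshold is exact for every $\mathcal T$. Once $\eta<\Delta$, two driver types and affine link times generate essentially arbitrary excess demand. Uniqueness, convergence and tractability are then lost together.

Section 2 discusses earlier work. Section 3 sets up the model and Section 4 states the results. Section 5 gives numerical illustrations, and Section 6 concludes. The proofs are in the appendices.

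## 2. Literature Review

Bimpikis et al. (2019) study profit-maximizing spatial prices without congestion, and Li et al. (2020) study them under a congestion charge. Yu and Ma (2023) prove uniqueness of origin-based market-clearing outcomes when trip durations are fixed and drivers follow dispatch. Yu et al. (2022) obtain price cycles caused by drivers who go offline strategically. The failures found here need no such behavior. The closest work is Afifah and Guo (2020), whose drivers have one type, so that $\Delta=0$.

Our lower level is the combined distribution and assignment model (Beckmann et al., 1956; Evans, 1976). We use two classical ideas from traffic theory. Equilibrium travel times form a monotone map of origin-destination (OD) demands (Dafermos and Nagurney, 1984). Nevertheless, more demand on one OD pair can shorten travel on another (Fisk, 1979).

With heterogeneous values of time, tolls on all links can induce optimal flows (Fleischer et al., 2004; Yang and Huang, 2004). Su et al. (2026) characterize equilibria and optima under heterogeneous valuations of destinations. A TNC, however, prices only zones. Klimm and Warode (2020) prove PPAD-completeness for routing equilibria with player-specific link costs. In our model all vehicles experience the same link times, and the lower level is convex at every price. The hardness comes entirely from balancing the market.

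Our universality theorem is a local, approximate analogue of the theorem of Sonnenschein (1973), Mantel (1974) and Debreu (1974) on exchange economies. In that setting Scarf (1960) showed that price adjustment can fail, and Chen et al. (2017) linked non-monotonicity to PPAD-hardness. Those results rest on income effects. Here utilities are linear in money, demand is separable across zones, and the complexity is carried by the roads. To our knowledge, neither side of the threshold (1) was known for $\Delta>0$.

## 3. Methodologies

### 3.1. Problem Settings and Key Assumptions

The network is a directed graph $(\mathcal N,\mathcal A)$. Link $a$ has a continuous, nonnegative, nondecreasing travel time $t_a(v_a)$. The TNC sets a price $\rho_s\in\mathbb R$ in each zone $s\in\mathcal S\subset\mathcal N$.

Drivers form finitely many groups $r$. Group $r$ has an origin node, a size $Q_r>0$, and a type $(\alpha_r,\beta_r)$ from a finite set $\mathcal T\subset(0,\infty)^2$. Its value of time is $\alpha_r/\beta_r$. Put $\bar Q=\sum_rQ_r$. Every group can reach some zone, and every zone can be reached by some group. Sums over $(r,s)$ run over reachable pairs.

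As in the convex model of Afifah and Guo (2020), matching time is ignored and travelers who do not ride will drive. All traffic other than driver relocation therefore has fixed OD demands. We call it passenger traffic.

Rider demand $d_s(\rho_s)$ is positive and continuously differentiable, with

$$-\frac{\mathrm d}{\mathrm d\rho_s}\ln d_s(\rho_s)\ge\eta>0.$$

We call these data a *$(\mathcal T,\eta)$-market*. Linear demand is treated in Remark 1.

### 3.2. Mathematical Modeling

#### 3.2.1. Traffic Modeling

All vehicles use shortest paths. Let $t_{rs}$ be the resulting time from the origin of group $r$ to zone $s$, and let $\beta^0_{rs}$ be a given attractiveness. The relocation flows satisfy

$$q_{rs}=Q_r\frac{e^{U_{rs}}}{\sum_{s'}e^{U_{rs'}}},\qquad U_{rs}=\beta^0_{rs}-\alpha_rt_{rs}+\beta_r\rho_s.\tag{2}$$

Together with the shortest-path conditions, these are the optimality conditions of

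$$\min\ \sum_a\int_0^{v_a}t_a(u)\,\mathrm du+\sum_{r,s}\frac{q_{rs}}{\alpha_r}\left(\ln q_{rs}-1-\beta^0_{rs}-\beta_r\rho_s\right).\tag{3}$$

The minimum is over $q\ge0$ with $\sum_sq_{rs}=Q_r$, and over link flows $v$ that carry $q$ and the passenger traffic. The supply in zone $s$ is $x_s(\rho)=\sum_rq_{rs}$.

#### 3.2.2. TNC Behaviors

The TNC minimizes the total imbalance $\sum_s|x_s(\rho)-d_s(\rho_s)|$. A price vector is *balancing* if this sum is zero. We write $z_s=(d_s-x_s)/x_s$ for the relative excess demand.

**Lemma 1** (existence). *In every market the supply $x(\rho)$ is well defined, positive and continuous, and a balancing price vector exists.*

**Proof.** See Appendix A.

For fixed rational $\mathcal T$ and $\eta$, we define the computational problem as follows.

**Definition 1** (the problem BALANCE). The input is a $(\mathcal T,\eta)$-market with rational data and a tolerance $\varepsilon$, where $1/\varepsilon$ is a positive integer written in unary. Link times are polynomials given by lists of nonnegative coefficients, and demands are $d_s=D_se^{-\eta\rho_s}$. The output is a price vector with total imbalance at most $\varepsilon\bar Q$.

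### 3.3. The Heterogeneity Index

The minimum in (1) is attained, and $\Delta=0$ exactly when all types have the same value of time. Equating the terms of the two extreme types gives closed forms in two cases:

$$\Delta=\frac{(\beta_{\max}-\beta_{\min})^2}{8(\beta_{\max}+\beta_{\min})}\quad\text{if all types share }\alpha,\tag{4}$$

$$\Delta=\frac\beta4\left[\Big(\frac{\alpha_{\max}}{\alpha_{\min}}\Big)^{1/4}-\Big(\frac{\alpha_{\min}}{\alpha_{\max}}\Big)^{1/4}\right]^2\quad\text{if all types share }\beta.\tag{5}$$

## 4. Solution Approach

### 4.1. Solution Approach: $\eta\ge\Delta$

We first give an inequality that takes the place of the convex reformulation. For $a,b>0$, let

$$L(a,b)=\int_0^1a^tb^{1-t}\,\mathrm dt$$

be the logarithmic mean. It satisfies $a-b=L(a,b)\ln(a/b)$.

**Lemma 2** (law of supply under congestion). *Let $x,x'$ be the supplies at any two price vectors $\rho,\rho'$, and put $h=\rho'-\rho$. Then*

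$$\sum_sh_s(x'_s-x_s)\ \ge\ -\Delta\sum_sL(x_s,x'_s)\,h_s^2.\tag{6}$$

*Moreover, $\|x'-x\|_1\le\Lambda\bar Q\|h\|_\infty$, where $\Lambda^2=\max_{\mathcal T}\alpha\cdot\max_{\mathcal T}(\beta^2/\alpha)$.*

**Proof.** See Appendix A.

For $m\ge1$, consider the surge rule

$$\dot\rho_s=\frac1m\left[1-\Big(\frac{x_s(\rho)}{d_s(\rho_s)}\Big)^m\right].\tag{7}$$

Each zone uses only its own counts of drivers and requests. For $m=1$ the rule is $\dot\rho_s=(d_s-x_s)/d_s$. We measure imbalance by

$$V=\sum_sd_s\,f(x_s/d_s),\qquad f(\zeta)=\int_1^\zeta\frac{u^m-1}{m}\,\mathrm du.$$

**Theorem 1** (balancing at or above the threshold). *Let $\eta\ge\Delta$.*

*(i) Every $(\mathcal T,\eta)$-market has exactly one balancing price vector.*

*(ii) If $\eta>\Delta$, choose $m\ge1$ with $\kappa:=\frac{\eta}{m+1}-\frac\Delta m>0$. In every market and from every start, rule (7) converges to the balancing prices. At time $t$,*

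$$\sum_s\frac{(x_s-d_s)^2}{d_s}\le(m+1)\,V(0)\,e^{-\kappa t}.$$

*(iii) BALANCE is solvable in polynomial time by Algorithm 1. The number of price updates is bounded by a polynomial in $|\mathcal S|/\varepsilon$ that depends only on $\mathcal T$ and $\eta$.*

**Proof.** See Appendix A.

**Algorithm 1** (discrete surge rule). Measure supplies and demands in units of $\bar Q$.

1. Set $\xi=\varepsilon/(15|\mathcal S|)$ and $m=\lceil2/\xi\rceil$. Take the step size $\tau$ specified in the proof. Start from $\rho=\rho^0$, where $1\le d_s(\rho^0_s)\le2$.
2. Observe $x(\rho)$. Set $\tilde x_s=x_s+\xi$ and $\tilde d_s=d_s(\rho_s)e^{-\eta\xi(\rho_s-\rho_s^0)}$. Let $\zeta_s=\tilde x_s/\tilde d_s$ and $Z=\max\{1,\max_s\zeta_s^m\}$.
3. If $\max_s|\zeta_s-1|\le3\xi/2$, return $\rho$. Otherwise add $\tau(1-\zeta_s^m)/(mZ)$ to each $\rho_s$ and go to step 2.

### 4.2. Limits of Any Solution Approach: $\eta<\Delta$

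Supply can move against price in the following way. A higher price in zone 1 draws price-sensitive drivers off a road to zone 0. Passengers switch to a route that uses this road. The same route also uses several parallel roads by which time-sensitive drivers reach zone 1, and it displaces drivers on each of them. More drivers then leave zone 1 than arrive.

When $\eta<\Delta$, this effect can cancel the response of demand to first order. Weak interactions between zones, carried by other passengers, then determine excess demand. The next lemma shows that we can prescribe them. Let $\operatorname{clip}$ denote coordinatewise truncation to $[-1,1]$.

**Lemma 3** (realization). *Let $\eta<\Delta$. Let $F(u)=B\operatorname{clip}(Au+b)$, with $A\in\mathbb Q^{J\times n}$, $B\in\mathbb Q^{n\times J}$ and $b\in\mathbb Q^J$. Let $\Gamma$ bound $\|b\|_\infty$ and all absolute row and column sums of $A$ and $B$.*

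*For every small enough rational $\delta>0$ there is a $(\mathcal T,\eta)$-market with zones $0,\dots,n$, two driver types, affine link times, $\beta^0=0$ and demands $X_se^{-\eta\rho_s}$ that has the following properties. Write $u_i=(\rho_i-\rho_0)/\delta^4$ for $1\le i\le n$.*

*(a) If $|\rho_0|\le\delta^4$ and $\|u\|_\infty\le3/2$, then*

$$z_0=-\eta\rho_0+O(\delta^8),\qquad z_i=-\eta\rho_0+\delta^6F_i(u)+O(\delta^8).$$

*(b) Let $\rho$ be any price vector with $\|z\|_\infty\le\delta^8$. Then $F_i(u)=O(\delta^2)$ when $|u_i|\le3/2$, and $\operatorname{sign}(u_i)F_i(u)\ge-O(\delta^2)$ otherwise.*

*The bound on $\delta$ and the implied constants depend only on $\mathcal T,\eta,\Gamma$. For fixed rational $\mathcal T,\eta,\delta$, the market is constructible in polynomial time and $\bar Q$ is linear in $n$.*

**Proof.** See Appendix B.

Total supply is fixed, so excess demand cannot be prescribed freely in all zones. Zone 0 absorbs the remainder.

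**Theorem 2** (universality of excess demand). *Let $\eta<\Delta$, let $F:[-1,1]^n\to\mathbb R^n$ be continuous, and let $\varepsilon>0$. There are $\delta>0$ and a market of the form in Lemma 3 with the following property. For all $(u_0,u)\in[-1,1]^{n+1}$, at the prices $\rho_0=\delta^6u_0/\eta$ and $\rho_i=\delta^4u_i$,*

$$|\delta^{-6}z_0+u_0|\le\varepsilon,\qquad|\delta^{-6}z_i+u_0-F_i(u)|\le\varepsilon\quad(1\le i\le n).$$

**Proof.** See Appendix A.

Call a continuous price path *sign-respecting* if each $\rho_s$ is nondecreasing on time intervals where $z_s>0$, and nonincreasing on intervals where $z_s<0$. The speeds may vary across zones and may depend on the whole history and on the network. Recall that PPAD is the class of search problems for which finding an approximate Brouwer fixed point is complete (Papadimitriou, 1994).

**Theorem 3** (failure below the threshold). *Let $\eta<\Delta$. The following hold among markets of the form in Lemma 3.*

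*(i) A market with two zones can have arbitrarily many balancing price vectors.*

*(ii) Some market with three zones has a compact set of prices, with nonempty interior, that contains no balancing vector and that no sign-respecting path can leave.*

*(iii) For rational $\mathcal T$ and $\eta$, BALANCE is PPAD-hard. There is also a constant $\varepsilon_0(\mathcal T,\eta)>0$ such that finding prices with $\max_s|z_s|\le\varepsilon_0$ is PPAD-hard.*

**Proof.** See Appendix A.

Theorems 1 and 3 together give the dichotomy.

**Corollary 1** (sharp threshold). *Balancing prices are unique in every $(\mathcal T,\eta)$-market if and only if $\eta\ge\Delta(\mathcal T)$. Unless all of PPAD is solvable in polynomial time, the same inequality is necessary and sufficient for BALANCE to be solvable in polynomial time.*

**Remarks.**

1. Lemma 2 does not involve demand. For linear demand $D_s-b_s\rho_s$ and $\Delta>0$, the proof of Theorem 1(i) shows that at most one balancing vector has $d_s\le b_s/\Delta$ in all zones. Theorems 2 and 3 also hold with the linear demands $X_s(1-\eta\rho_s)$, as Appendix B covers both forms.

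2. The failure requires both heterogeneity and congestion. With one value of time, $\Delta=0$. With constant link times, the zone whose price rises most loses no drivers, by (2), while its demand falls. Hence two distinct balancing vectors cannot exist.

3. A charge $c$ per unit of relocation time changes a type $(\alpha,\beta)$ to $(\alpha+c\beta,\beta)$. Taking $\lambda=1/c$ in (1) gives $\Delta<\max_{\mathcal T}\alpha^2/(4c^2\beta)$ for the new types. Any charge $c\ge\max_{\mathcal T}\alpha/(2\sqrt{\beta\eta})$ therefore restores Theorem 1 on every network.

## 5. Numerical Examples

### 5.1. Size of the Threshold

If riders and drivers are equally sensitive to price, so that $\eta=\beta$, formula (5) allows values of time to differ by a factor of $(1+\sqrt2)^4\approx34$.

In the Sioux Falls experiment of Afifah and Guo (2020), demand is $300-5\rho_s$ and the average zone has 50 riders. The semi-elasticity at that level is $0.1$, while $\beta=0.6$. With these numbers the allowed factor falls to about $4.9$. By (4), the threshold is also crossed if a second class with the same time coefficient has a price coefficient above about $2.06$.

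### 5.2. Two-zone Network

Take two zones, each with demand $300-5\rho_s$, and two groups of 50 drivers with types $(1,1)$ and $(1,10)$. Both price coefficients occur in the sensitivity analysis of Afifah and Guo. The roads are as follows.

- Group 1 reaches zone 1 by two parallel links of time $6v$, and zone 0 by a link of time 195.
- Group 2 reaches zone 0 by one link of time $6v$, and zone 1 by a link of time 270.
- Forty passengers choose between a bypass of time 2660 and a route through the three congestible links, joined by two connectors of time 1000.

Each congestible link has its own end nodes, attached by links of zero time. Drivers never use the connectors.

Let $25+y_c$ drivers of group $c$ choose zone 1, and put $p=\rho_1-\rho_0$. Passenger times are equal when $20+(y_2-y_1)/3$ passengers take the congestible route. Then (2) becomes

$$\ln\frac{25+y_1}{25-y_1}=p-(y_1+2y_2),\qquad\ln\frac{25+y_2}{25-y_2}=10p-2(y_1+2y_2).$$

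At $p=0$, the derivative of $y_1+y_2$ is $(11-63/5.08)/0.08\approx-17.5$. Raising the price in zone 1 thus reduces its supply.

Balance requires $\rho_0+\rho_1=100$ and $y_1+y_2+2.5p=0$. The last expression is odd in $p$, has negative slope at zero, and tends to infinity with $p$. So there are at least three balancing vectors: $(50,50)$ and, after rounding, $(48.7,51.3)$ and $(51.3,48.7)$.

## 6. Discussion

Whether spatial pricing is guaranteed to balance a congested market depends on one comparison between rider and driver preferences. The comparison uses only choice coefficients, so it can be made without a model of the roads. When $\eta\ge\Delta$, the guarantees of the homogeneous model survive. When $\eta<\Delta$, they fail on some network.

The negative results are worst-case statements. The networks are specially built, the driver types start from different origins, and the constants $\delta$ and $\varepsilon_0$ are small. We have not shown that any particular city is unstable, although Section 5.2 shows that multiplicity can occur in a small network at ordinary price scales. It remains open which network topologies are safe for every $\mathcal T$, and how matching time changes the threshold.

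## References

Afifah, F., Guo, Z., 2020. Spatial pricing of ride-sourcing services in a congested transportation network. arXiv:2006.00164.

Beckmann, M., McGuire, C.B., Winsten, C.B., 1956. *Studies in the Economics of Transportation*. Yale University Press.

Bimpikis, K., Candogan, O., Saban, D., 2019. Spatial pricing in ride-sharing networks. *Operations Research* 67.

Chen, X., Paparas, D., Yannakakis, M., 2017. The complexity of non-monotone markets. *Journal of the ACM* 64.

Cybenko, G., 1989. Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals and Systems* 2.

Dafermos, S., Nagurney, A., 1984. Sensitivity analysis for the asymmetric network equilibrium problem. *Mathematical Programming* 28.

Debreu, G., 1974. Excess demand functions. *Journal of Mathematical Economics* 1.

Deligkas, A., Fearnley, J., Hollender, A., Melissourgos, T., 2022. Pure-Circuit: Strong inapproximability for PPAD. *FOCS*. arXiv:2209.15149.

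Evans, S.P., 1976. Derivation and analysis of some models for combining trip distribution and assignment. *Transportation Research* 10.

Fisk, C., 1979. More paradoxes in the equilibrium assignment problem. *Transportation Research B* 13.

Fleischer, L., Jain, K., Mahdian, M., 2004. Tolls for heterogeneous selfish users in multicommodity networks and generalized congestion games. *FOCS*.

Grötschel, M., Lovász, L., Schrijver, A., 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Klimm, M., Warode, P., 2020. Complexity and parametric computation of equilibria in atomic splittable congestion games via weighted block Laplacians. *SODA*.

Li, S., Yang, H., Poolla, K., Varaiya, P., 2020. Spatial pricing in ride-sourcing markets under a congestion charge. arXiv:2010.09260.

Mantel, R., 1974. On the characterization of aggregate excess demand. *Journal of Economic Theory* 7.

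Papadimitriou, C.H., 1994. On the complexity of the parity argument and other inefficient proofs of existence. *Journal of Computer and System Sciences* 48.

Scarf, H., 1960. Some examples of global instability of the competitive equilibrium. *International Economic Review* 1.

Sonnenschein, H., 1973. Do Walras' identity and continuity characterize the class of community excess demand functions? *Journal of Economic Theory* 6.

Su, P.-Y., Mehr, N., Sastry, S., 2026. Congestion games with heterogeneous valuations: An optimal transport approach. arXiv:2607.03625.

Yang, H., Huang, H.-J., 2004. The multi-class, multi-criteria traffic network equilibrium and systems optimum problem. *Transportation Research B* 38.

Yu, C., Ma, H., 2023. Iterative network pricing for ridesharing platforms. arXiv:2311.08392.

Yu, C., Ma, H., Wierman, A., 2022. Price cycles in ridesharing platforms. arXiv:2202.07086.

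## Appendix A. Proofs

**Proof (Lemma 1).** In terms of flows on simple paths, (3) is a convex program over a compact polytope. The entropy term is strictly convex in $q$ and has slope $-\infty$ at zero. Hence $q$ is unique and positive, and it is continuous in $\rho$ by the maximum theorem.

Travel times are bounded independently of $\rho$. By (2), there is therefore a constant $\underline x>0$ such that

$$x_s(\rho)\ge\underline x\quad\text{whenever zone }s\text{ has the highest price}.\tag{A.1}$$

Each $d_s$ is a decreasing bijection from $\mathbb R$ to $(0,\infty)$. Put $\rho_-=\min_sd_s^{-1}(\bar Q)$, and take $\rho_+>\max_sd_s^{-1}(\underline x)$. The map with coordinates $\min\{\rho_+,d_s^{-1}(x_s(\rho))\}$ sends $[\rho_-,\rho_+]^{\mathcal S}$ to itself, so it has a fixed point by Brouwer's theorem. By (A.1), no coordinate of this point equals $\rho_+$. It is therefore balancing. ∎

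**Proof (Lemma 2).** At link times $t_a(v_a)$, the flow $v$ uses only shortest paths, and the paths used by $v'$ are no shorter. Passenger demands are the same in both flows, so

$$\sum_at_a(v_a)(v'_a-v_a)\ge\sum_{r,s}t_{rs}(q'_{rs}-q_{rs}).$$

Add the same inequality with the two equilibria exchanged. Since each $t_a$ is nondecreasing, we obtain $\sum_{r,s}(t'_{rs}-t_{rs})(q'_{rs}-q_{rs})\ge0$.

Put $\ell_{rs}=\ln(q'_{rs}/q_{rs})$ and $L_{rs}=L(q_{rs},q'_{rs})$, so that $q'_{rs}-q_{rs}=L_{rs}\ell_{rs}$. By (2),

$$\beta_rh_s-\ell_{rs}=\alpha_r(t'_{rs}-t_{rs})+c_r,$$

with $c_r$ independent of $s$. Multiply by $(q'_{rs}-q_{rs})/\alpha_r$ and sum. The terms with $c_r$ vanish because group sizes are fixed. Thus

$$\sum_{r,s}\frac{L_{rs}}{\alpha_r}\,\ell_{rs}(\beta_rh_s-\ell_{rs})\ge0.\tag{A.2}$$

Let $\lambda$ attain the minimum in (1). Subtract $1/\lambda$ times (A.2) from $\sum_sh_s(x_s'-x_s)=\sum_{r,s}L_{rs}\ell_{rs}h_s$, and complete the square:

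$$\begin{aligned}\sum_sh_s(x'_s-x_s)&\ge\sum_{r,s}\frac{L_{rs}}{\lambda\alpha_r}\left[\ell_{rs}^2-(\beta_r-\lambda\alpha_r)h_s\ell_{rs}\right]\\&\ge-\sum_{r,s}L_{rs}\frac{(\beta_r-\lambda\alpha_r)^2}{4\lambda\alpha_r}h_s^2\\&\ge-\Delta\sum_{r,s}L_{rs}h_s^2\ \ge\ -\Delta\sum_sL(x_s,x'_s)h_s^2.\end{aligned}\tag{A.3}$$

The last step uses $\sum_rL_{rs}\le L(x_s,x'_s)$. This is Hölder's inequality under the integral defining $L$. It is an equality only if $q'_{rs}/q_{rs}$ does not depend on $r$.

By Cauchy–Schwarz, (A.2) also gives $\sum L_{rs}\ell_{rs}^2/\alpha_r\le\sum L_{rs}\beta_r^2h_s^2/\alpha_r$. Since $\sum L_{rs}\le\bar Q$,

$$\|x'-x\|_1\le\sum L_{rs}|\ell_{rs}|\le\Big(\sum L_{rs}\alpha_r\Big)^{1/2}\Big(\sum L_{rs}\ell_{rs}^2/\alpha_r\Big)^{1/2}\le\Lambda\bar Q\|h\|_\infty.\qquad∎$$

**Proof (Theorem 1).**

*Part (i).* Suppose $\rho\ne\rho'$ are both balancing. The assumption on demand gives

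$$h_s(x'_s-x_s)=L(x_s,x'_s)\,h_s\ln\frac{d_s(\rho'_s)}{d_s(\rho_s)}\le-\eta L(x_s,x'_s)h_s^2.$$

This contradicts (6), unless $\eta=\Delta$ and equality holds both here and throughout (A.3).

In that case, take $s$ with $h_s\ne0$ and a group $r$ that reaches it. Equality here and in Hölder's inequality gives $\ell_{rs}=-\eta h_s$. Equality in the completed square then gives $\beta_r-\lambda\alpha_r=-2\eta$. Equality in the third step gives $\eta=\eta^2/(\lambda\alpha_r)$. Hence $\lambda\alpha_r=\eta$ and $\beta_r=-\eta$, which is impossible.

*Part (ii).* Put $\zeta_s=x_s/d_s$ and

$$G(\zeta)=\zeta f'(\zeta)-f(\zeta)=\frac{\zeta^{m+1}-1}{m+1},\qquad W=\sum_sd_sf'(\zeta_s)G(\zeta_s).$$

Both $f'$ and $G$ have the sign of $\zeta-1$. For all positive vectors $x$ and $d$,

$$\sum_sx_sf'(\zeta_s)^2\le\frac{m+1}mW,\qquad V\le(m+1)W,\qquad\sum_s\frac{(x_s-d_s)^2}{d_s}\le(m+1)V.\tag{A.4}$$

The first inequality follows from $\zeta|\zeta^m-1|\le|\zeta^{m+1}-1|$. The second follows from $f(\zeta)\le(\zeta-1)f'(\zeta)$ and $|\zeta-1|\le|\zeta^{m+1}-1|$. The third follows from

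$$f(\zeta)=(\zeta-1)^2\int_0^1(1-t)(1-t+t\zeta)^{m-1}\mathrm dt\ge\frac{(\zeta-1)^2}{m+1}.$$

Rule (7) reads $\dot\rho_s=-f'(\zeta_s)$. By Lemma 2 its right side is locally Lipschitz. So local solutions exist and are unique, and $x$ and $V$ are absolutely continuous along them.

Apply (6) at two nearby times and pass to the limit. This gives $\dot\rho\cdot\dot x\ge-\Delta\sum_sx_s\dot\rho_s^2$ almost everywhere. Therefore

$$\dot V=\sum_s\left[f'(\zeta_s)\dot x_s-G(\zeta_s)\dot d_s\right]\le\Delta\sum_sx_sf'(\zeta_s)^2-\eta W\le-(m+1)\kappa W\le-\kappa V.$$

With (A.4), this proves the stated bound.

The bound keeps every $d_s$ bounded above, since $x_s\le\bar Q$. By (A.1), it also keeps demand in a highest-priced zone bounded away from zero. Prices thus remain in a compact set, and the solution exists for all time. Every limit point is balancing, so convergence follows from part (i).

*Part (iii).* In this part, $V$ and $W$ are formed from $\tilde x$ and $\tilde d$. The letter $P$ denotes bounds of the form $C\xi^{-C}$, where $C$ depends only on $\mathcal T$ and $\eta$. It may change between occurrences and does not depend on $\tau$. We take $\tau$ to be a sufficiently small inverse polynomial in $1/\xi$.

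We allow for rounding. The stopping test may have error $\xi/2$. The step $h_s$ may be any number within $\tau^2$ of $-\tau f'(\zeta_s)/Z$ that is zero or has the same sign. Thus $|h_s|\le2\tau$.

We always have $\tilde x_s\in[\xi,2]$. Each step moves $\tilde d_s$ in the direction of $\tilde x_s$, by a factor of at most 2. Hence $\tilde d_s\in[\xi/2,4]$ throughout. The semi-elasticity of $\tilde d_s$ is $\tilde\eta=\eta(1+\xi)$, and

$$\tilde\eta-\tfrac{m+1}m\Delta\ge\eta\xi/2.$$

By Lemma 2, one step changes $\tilde x_s$ and $\tilde d_s$ by $O(\tau)$. Along the segment between the old and new values, $\zeta_s^m$ changes by a factor of at most 2. The second derivatives of $(x,d)\mapsto d\,f(x/d)$ are $\zeta^{m-1}/d$, $-\zeta^m/d$ and $\zeta^{m+1}/d$. They are bounded by $PZ$ on that segment. Marking new values by $+$, Taylor's theorem gives

$$V^+-V\le\sum_sf'(\zeta_s)(x_s^+-x_s)-\sum_sG(\zeta_s)(\tilde d_s^+-\tilde d_s)+PZ\tau^2.$$

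In the first sum, use $f'(\zeta_s)=-Zh_s/\tau+O(Z\tau)$, inequality (6), and $L(x_s,x_s^+)\le x_s+O(\tau)\le\tilde x_s$. In the second, use $\tilde d_s^+-\tilde d_s=\tilde\eta\tilde d_s\tau f'(\zeta_s)/Z+O(\tau^2)$ and $|G(\zeta_s)|\le PZ$. With (A.4), this yields

$$V^+-V\le\frac\tau Z\Big(\Delta\sum_s\tilde x_sf'(\zeta_s)^2-\tilde\eta W\Big)+PZ\tau^2\le-\frac{\eta\xi\tau}{2Z}W+PZ\tau^2.$$

If the algorithm does not stop, then $\max_s|\zeta_s-1|\ge\xi$. It follows that

$$\max_s|\zeta_s^m-1|\ge\max\{\xi,Z-1\}\ge\xi Z/2.$$

Since $f'G\ge(\zeta^m-1)^2/(m(m+1))$, we get $W\ge Z^2/P$. Also $1/P\le V\le PZ$. For small enough $\tau$, we conclude that $V^+\le(1-\tau/P)V$. Initially $V\le P2^m$, so the algorithm stops within $P/\tau$ steps.

At termination, $|\tilde x_s-\tilde d_s|\le8\xi$. Write $d_s=d_s(\rho_s^0)y$, so that $\tilde d_s=d_s(\rho^0_s)y^{1+\xi}\le4$. The mean value theorem gives $|\tilde d_s-d_s|\le\xi\max\{d_s,\tilde d_s\}|\ln y|\le6\xi$. Each zone therefore has imbalance at most $15\xi$, as required.

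Finally, each step needs $x(\rho)$ only to inverse polynomial accuracy. The link-based form of (3) is a convex program of polynomial size, and its entropy term is strongly convex in $q$. The ellipsoid method (Grötschel et al., 1988) gives the required accuracy in polynomial time. ∎

**Proof (Theorem 2).** For a continuous function $\phi$ with limits 0 and 1 at $-\infty$ and $+\infty$, linear combinations of the functions $\phi(a\cdot u+b)$ are dense in the continuous functions on a cube (Cybenko, 1989). Take $\phi=(1+\operatorname{clip})/2$, and note that constants are multiples of $\operatorname{clip}(1)$. So $F$ is within $\varepsilon/2$ of a Lipschitz map $B\operatorname{clip}(Au+b)$ with rational coefficients.

Apply Lemma 3(a) to this map. At the stated prices, $(\rho_i-\rho_0)/\delta^4=u_i+O(\delta^2)$. After division by $\delta^6$, all remaining errors are $O(\delta^2)$. This is at most $\varepsilon/2$ for small $\delta$. ∎

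**Proof (Theorem 3).**

*Part (i).* Apply Theorem 2 with $n=1$, $F(u)=\frac12\cos(\pi Nu)$ and $\varepsilon=1/8$. For $0\le j<N$, consider the rectangle $|u_0|\le1/4$, $j/N\le u\le(j+1)/N$. The function $z_0$ has strictly opposite signs on the sides $u_0=\pm1/4$. The function $z_1$ has strictly opposite signs on the other two sides. By the Poincaré–Miranda theorem, each of the $N$ rectangles has a common zero in its interior.

*Part (ii).* Take $n=2$. Let $F(u)$ be $u$ rotated through an angle that depends continuously on $\|u\|_\infty$. The angle is $0$ for $\|u\|_\infty\le0.4$ and $\pi$ for $\|u\|_\infty\ge0.6$. Apply Theorem 2 with $\varepsilon=0.05$, and set

$$\Omega=\{(u_0,u):\ |u_0|\le0.1,\ \ 0.3\le\|u\|_\infty\le0.9\}.$$

On $\Omega$ we have $|\delta^{-6}z_i-F_i(u)|\le0.15$, while $\|F(u)\|_\infty\ge0.3/\sqrt2>0.15$. So $\Omega$ contains no balancing vector.

At a point of $\Omega$, the following strict sign conditions hold.

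- If $|u_0|=0.1$, then $z_0$ has the sign of $-u_0$.
- If $|u_i|=0.9$, then $z_i$ has the sign of $-u_i$.
- If $|u_i|=\|u\|_\infty=0.3$, then $z_i$ has the sign of $u_i$.

These signs persist nearby, and each price is a positive multiple of its own coordinate. A sign-respecting path at a point of $\Omega$ therefore stays in $\Omega$ for some positive time. Since $\Omega$ is closed, the path never leaves.

*Part (iii).* A Pure-Circuit instance has nodes $1,\dots,n$, each the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ that satisfy all gates. There are two kinds of gate.

- NOR has two inputs and one output. The output is 1 if both inputs are 0, and is 0 if either input is 1.
- PURIFY has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete even when the graph joining inputs to outputs has total degree at most 4 (Deligkas et al., 2022, Theorem 2.1 and Remark 2).

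For a NOR gate with inputs $j,j'$ and output $i$, set $T_i(u)=\operatorname{clip}(-2(u_j+u_{j'}+1))$. For a PURIFY gate with input $j$ and outputs $i,i'$, set $T_i(u)=\operatorname{clip}(4u_j+1)$ and $T_{i'}(u)=\operatorname{clip}(4u_j-1)$. The map

$$F_i(u)=T_i(u)-2\operatorname{clip}(u_i/2)$$

has the form in Lemma 3, with an absolute constant $\Gamma$. Fix $\delta$ so that the errors in Lemma 3(b) are at most $1/4$, and put $\varepsilon_0=\delta^8$.

Suppose $\|z\|_\infty\le\varepsilon_0$. If $|u_i|>3/2$, then $\operatorname{sign}(u_i)F_i(u)\le-1/2$, which contradicts Lemma 3(b). Hence $|u_i-T_i(u)|\le1/4$ and $|u_i|\le5/4$ for all $i$. Assign node $i$ the value 1 if $u_i\ge3/4$, the value 0 if $u_i\le-3/4$, and $\bot$ otherwise. Then $T_i=1$ forces the value 1, and $T_i=-1$ forces the value 0.

At a NOR gate, two inputs of value 0 give $u_j+u_{j'}+1\le-1/2$, so $T_i=1$. An input of value 1 gives $u_j+u_{j'}+1\ge1/2$, so $T_i=-1$.

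At a PURIFY gate, $u_j\ge0$ gives $T_i=1$, and $u_j\le0$ gives $T_{i'}=-1$. If $|u_j|\ge3/4$, both equal $\operatorname{sign}(u_j)$. All gates are therefore satisfied.

In the constructed market, every supply is bounded below by a positive constant, because each zone has resident drivers (Appendix B, Step 3). Also $\bar Q=O(n)$. A solution of BALANCE with a suitable $\varepsilon$ of order $1/n$ thus satisfies $\|z\|_\infty\le\varepsilon_0$. ∎

## Appendix B. Construction of the Network

This appendix proves Lemma 3. Auxiliary notation is local to it, and $\mathbf 1=(1,1)^\top$.

**Step 1: two extremal types.** Let $\lambda$ attain the minimum in (1). A type with $\theta=\beta/\alpha$ contributes $\alpha(\theta-\lambda)^2/(4\lambda)$. This is strictly decreasing in $\lambda$ for $\lambda<\theta$, and strictly increasing for $\lambda>\theta$. Since $\Delta>0$ and $\lambda$ is optimal, two types $c=1,2$ attain the maximum with $\theta_1<\lambda<\theta_2$. From now on, write $\theta=(\theta_1,\theta_2)^\top$.

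Choose $\mu_1,\mu_2>0$ with sum 1 such that $\sum_c\mu_c\alpha_c(\theta_c^2-\lambda^2)=0$. Put

$$w_c=\mu_c\alpha_c(\theta_c-\lambda),\qquad E=\sum_c\frac{w_c^2}{\alpha_c\mu_c}.$$

Then $(\theta+\lambda\mathbf 1)^\top w=0$ and $(\theta-\lambda\mathbf 1)^\top w=E=4\lambda\Delta$. Hence $\theta^\top w=2\lambda\Delta$ and $\mathbf 1^\top w=-2\Delta$. Since $\Delta>\eta$, it follows that

$$w_1<0<w_2,\qquad\mathbf 1^\top w<0<\theta^\top w,\qquad-\frac{(\mathbf 1^\top w)(\theta^\top w)}{E}>\eta.\tag{B.1}$$

These conditions are open in $(\mu,w)$ and invariant under positive scaling of $w$. We may therefore assume that $\mu$ is rational and that $w=(-k_1,k_2)^\top$ for positive integers $k_1,k_2$.

**Step 2: constants.** Put $k=k_1+k_2$ and $\sigma=(-1,1)^\top$. For an integer $K\ge2$, define

$$N=\operatorname{diag}\Big(\frac1{\alpha_c\mu_c}+\frac1{\alpha_c(K-\mu_c)}+\frac1K\Big)+K\Big(\operatorname{diag}\big(\tfrac1{k_c}\big)-\frac{\sigma\sigma^\top}k\Big),\qquad M=N^{-1}.$$

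The matrix multiplied by $K$ is positive semidefinite, with kernel spanned by $w$. Thus $M$ is symmetric positive definite, and $M\to ww^\top/E$ as $K\to\infty$. By (B.1) and $\sigma^\top w=k$, we can fix $K$ so that

$$X:=-\frac{\mathbf 1^\top M\theta}\eta>1,\qquad\gamma:=-\mathbf 1^\top M\sigma>0,\qquad\sigma^\top M\theta>0.$$

Because $\theta_1\ne\theta_2$, the vectors $M\theta$ and $M\mathbf 1$ are independent. Define $\varphi,\chi\in\mathbb R^2$ by

$$\varphi^\top M\theta=1,\quad\varphi^\top M\mathbf 1=0,\qquad\chi^\top M\theta=0,\quad\chi^\top M\mathbf 1=-X.\tag{B.2}$$

To leading order, passengers coupled to the drivers along $\varphi$ will react to a zone's price without changing its supply. Those coupled along $\chi$ will change its supply without reacting to its price. Set

$$\omega_{ji}=(\omega_{ji1},\omega_{ji2})^\top=\delta(A_{ji}\varphi+B_{ij}\chi),\qquad\bar g=2\delta^4\,\sigma^\top M\theta/k.$$

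The sums of $\|\omega_{ji}\|$ over $i$, and over $j$, are $O(\delta)$.

**Step 3: drivers and riders.** Zones have no outgoing links. Zone $i\ge1$ has $X_i=X$ and holds $X-1$ resident drivers. Zone 0 has $X_0=2nK\delta^{-8}$ and holds $X_0-n(2K-1)$ resident drivers. Residents have either type and cannot leave. Demand is $X_se^{-\eta\rho_s}$. Everything below applies equally to the demand $X_s(1-\eta\rho_s)$.

For each $i\ge1$ and $c\in\{1,2\}$, a group $(i,c)$ of $K$ drivers of type $c$ has its own origin. It has an *in-road* to zone $i$ and an *out-road* to zone 0. Each road passes in order through stages $0,1,\dots,J+1$, some of which are empty.

- *Stage 0.* The in-road of $(i,1)$ has $k_1$ parallel lanes, and the out-road of $(i,2)$ has $k_2$. Each lane is a link of time $Kv$.
- *Stage $j$, for $1\le j\le J$.* There is a link of time $|\omega_{jic}|v$. It lies on the in-road of $(i,c)$ if $\omega_{jic}>0$, and on the out-road if $\omega_{jic}<0$.
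- *Stage $J+1$.* The in-road has a link of time $C_{ic}+(1/K-\sum_j|\omega_{jic}|)v$. The out-road has a link of constant time $C'_{ic}$.

Each of these links has its own end nodes and is attached to its road by links of zero time.

**Step 4: passengers.** Each passenger OD pair has its own origin and destination, a direct *bypass* of constant time, and a *through route*. The through route visits a list of links in a fixed order. Its pieces are joined by *connectors* of constant time $H$.

- *Relay pair $i$* has demand $2\bar g$. Its list consists of the $k$ lanes of groups $(i,1)$ and $(i,2)$.
- *Mixing pair $j$* has demand $2\delta^5$. Its list consists of all stage-$j$ links and one private link of time $(1-\sum_{i,c}|\omega_{jic}|)v$.

For small $\delta$, all slopes are nonnegative. The stage number never decreases along a path. A passenger who leaves the through route enters a later stage and cannot return. Each pair therefore has exactly two paths.

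In the *reference flow*, group $(i,c)$ sends $\mu_c$ along its in-road and $K-\mu_c$ along its out-road, split equally among lanes. Each passenger pair sends half its demand along its through route.

Choose rational constants $C_{ic},C'_{ic}\ge0$ of size $O(1)$ so that, at the reference flow, in-road time minus out-road time is within $\delta^8$ of $\alpha_c^{-1}\ln((K-\mu_c)/\mu_c)$. Give relay pair $i$ a bypass time equal to the reference time of its through route. Give mixing pair $j$ the reference time of its through route minus $\delta^5b_j$.

It remains to choose $H$. For every $H$ and all prices,

$$|x_0/X_0-1|\le\delta^8,\qquad X-1\le x_i\le X+2nK.\tag{B.3}$$

Hence the prices in both (a) and (b) satisfy $\|\rho\|_\infty\le\bar\rho$ for some $\bar\rho=O(n)$ independent of $H$. The time along any in-road or out-road is at most some $H_0=O(n+J)$.

A driver of group $(i,c)$ can reach a zone other than $0$ or $i$ only through a connector. Take an integer $H>H_0+1$, polynomially bounded for fixed $\delta$, such that

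$$2n^2K\exp\big(2\beta_{\max}\bar\rho-\alpha_{\min}(H-H_0)\big)\le\delta^8.$$

By (2), the total mass of drivers who choose such other zones is then at most $\delta^8$. All remaining drivers use their own roads. This completes the construction, which takes polynomial time.

**Step 5: equilibrium conditions.** Fix prices with $\|\rho\|_\infty\le\bar\rho$, take an equilibrium, and put $p_i=\rho_i-\rho_0$. If group $(i,c)$ sends $q^{\rm in}$ to zone $i$ and $q^{\rm out}$ to zone 0, define $y_{ic}$ by

$$\mu_c+y_{ic}=\frac{Kq^{\rm in}}{q^{\rm in}+q^{\rm out}},$$

and let $y_i=(y_{i1},y_{i2})^\top$. Let $g_i\in[-\bar g,\bar g]$ and $\pi_j\in[-\delta^5,\delta^5]$ be the deviations of the relay and mixing through flows from the reference flow. Put

$$e_i=\sum_j\omega_{ji}\pi_j=O(\delta^6).$$

Driver flow at each stage of an in-road deviates from the reference by $y_{ic}+O(\delta^8)$. On an out-road it deviates by $-y_{ic}+O(\delta^8)$. Parallel lanes carry equal passenger flows, and drivers on their own road use only the least loaded lanes. So the loads of parallel lanes differ by at most $\delta^8$. The slopes along any road or through route sum to $O(1)$. These flow errors therefore change its time by $O(\delta^8)$.

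Define the increasing function

$$\psi_c(y)=\frac1{\alpha_c}\Big[\ln\Big(1+\frac y{\mu_c}\Big)-\ln\Big(1-\frac y{K-\mu_c}\Big)\Big].$$

The logit ratio $q^{\rm in}/q^{\rm out}$ gives

$$\psi_c(y_{ic})+\Big(\frac1K+\frac K{k_c}\Big)y_{ic}=\theta_cp_i+K\sigma_cg_i-e_{ic}+O(\delta^8).\tag{B.4}$$

Let $k\nu_i$ be the bypass time minus the through time of relay pair $i$. Summing over its lanes gives

$$\nu_i=\frac Kk\sigma^\top y_i-Kg_i+O(\delta^8).\tag{B.5}$$

By Wardrop's condition, $\nu_i>0$ implies $g_i=\bar g$, and $\nu_i<0$ implies $g_i=-\bar g$.

For mixing pair $j$, through time minus bypass time equals $\pi_j+\sum_i\omega_{ji}^\top y_i+\delta^5b_j+O(\delta^8)$. Wardrop's condition therefore gives

$$\pi_j=-\delta^5\operatorname{clip}\Big(\delta^{-5}\sum_i\omega_{ji}^\top y_i+b_j\Big)+O(\delta^8).\tag{B.6}$$

Finally, the supply in zone $i$ is

$$x_i=X+\mathbf 1^\top y_i+O(\delta^8).\tag{B.7}$$

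The right side of (B.4) is $\theta_cp_i+O(\delta^4)$, and both terms on the left have the sign of $y_{ic}$. Thus $y_{ic}=O(|p_i|+\delta^4)$. There is also a constant $U\ge2$, depending only on $\mathcal T,\eta,\Gamma$, such that

$$|p_i|>U\delta^4\quad\Longrightarrow\quad y_{i1}\text{ and }y_{i2}\text{ have the sign of }p_i.\tag{B.8}$$

**Step 6: expansion near the reference flow.** Suppose $|\rho_0|\le\delta^4$ and $\|p\|_\infty\le U\delta^4$. Then $y_i=O(\delta^4)$, so $\psi_c(y_{ic})=\psi_c'(0)y_{ic}+O(\delta^8)$. Eliminating $g_i$ from (B.4) by (B.5) gives $Ny_i=\theta p_i-e_i-\sigma\nu_i+O(\delta^8)$. That is,

$$y_i=M(\theta p_i-e_i-\sigma\nu_i)+O(\delta^8).\tag{B.9}$$

Substituting this in (B.5) gives

$$\Big(\frac kK+\sigma^\top M\sigma\Big)\nu_i+kg_i=\sigma^\top M\theta\,p_i+O(\delta^6).$$

If $\nu_i>0$, then $g_i=\bar g$, and hence $u_i\ge2-O(\delta^2)>3/2$. The case $\nu_i<0$ is symmetric. Therefore

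$$\nu_iu_i\ge0,\qquad\text{and}\qquad\nu_i=0\ \text{ if }|u_i|\le3/2.\tag{B.10}$$

By (B.2), (B.7) and (B.9),

$$x_i=X(1-\eta p_i)+X\delta(B\pi)_i+\gamma\nu_i+O(\delta^8).$$

Demand is $d_i=X(1-\eta p_i-\eta\rho_0)+O(\delta^8)$, so the terms in $p_i$ cancel. Since $x_i$ and $d_i$ both equal $X+O(\delta^4)$,

$$z_i=-\eta\rho_0-\delta(B\pi)_i-\gamma\nu_i/X+O(\delta^8).\tag{B.11}$$

Equations (B.2) and (B.9) also give $\sum_i\omega_{ji}^\top y_i=\delta^5(Au)_j+O(\delta^7+\delta\|\nu\|_\infty)$. Insert this in (B.6), and then in (B.11):

$$z_i=-\eta\rho_0+\delta^6F_i(u)-\gamma\nu_i/X+O(\delta^8+\delta^2\|\nu\|_\infty).\tag{B.12}$$

**Step 7: conclusion.** Under the hypotheses of (a), Step 6 applies, and $\nu=0$ by (B.10). Then (B.12) is the claimed formula for $z_i$. The formula for $z_0$ follows from (B.3).

Under the hypothesis of (b), inequality (B.3) gives $\rho_0=O(\delta^8)$. Suppose $p_i>U\delta^4$. Then (B.7) and (B.8) give $x_i\ge X-O(\delta^8)$, while $d_i\le X(1-\eta U\delta^4)+O(\delta^8)$. This contradicts $|z_i|\le\delta^8$. The case $p_i<-U\delta^4$ is excluded in the same way.

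Step 6 therefore applies. Equation (B.11) shows that $\|\nu\|_\infty=O(\delta^6)$, so (B.12) becomes

$$F_i(u)=\frac{\gamma\nu_i}{X\delta^6}+O(\delta^2).$$

Together with (B.10) and $\gamma>0$, this proves (b). ∎
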